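\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algorithmic,float}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PSD}{\mathbb{S}_{+}^{n\times n}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Prox}{Prox}

\title{A Short Convergence Proof for Adaptive Primal-Dual Splitting\\
in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wang, Lan and Ye \cite{wly} on the convergence of Primal-Dual Hybrid Gradient (PDHG) with adaptive stepsizes for semidefinite programming (SDP). It rests on two facts: (1) their extrapolation rule keeps a classical shift of the dual variable exact when the stepsizes move; (2) after this shift, a weighted sum of two squared Euclidean distances is eventually nonincreasing. No lifting, Douglas-Rachford splitting, preconditioned metric or external convergence theorem is needed. The same argument covers both orders of stepsize update in \cite{wly}, as well as general problems of the form $f(x)+g(Ax)$.
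\end{abstract}

\section{Introduction}
Semidefinite programming (SDP) minimizes a linear function over an affine slice of the positive semidefinite cone. It supplies convex relaxations throughout combinatorial optimization and machine learning, often at sizes that are too large for interior-point methods. Primal-Dual Hybrid Gradient (PDHG) \cite{cp} suits such instances, since an iteration needs only a projection onto the cone and products with the constraint map and its adjoint.

The speed of PDHG depends on the balance between its two stepsizes, and several rules adjust this balance during the run. They compare primal and dual residuals \cite{goldstein}, monitor the alignment of update directions \cite{yokota}, perform a linesearch \cite{mp}, or estimate the current rate \cite{fercoq}. With the extrapolation parameter fixed at $1$, the residuals of adaptive PDHG were shown to vanish in \cite{goldstein} and its iterates to converge in \cite{cdest}, in both cases through a varying form of the metric of \cite{hy}. Wang, Lan and Ye \cite{wly} let the extrapolation parameter follow the stepsizes, and obtained one convergence theorem for a whole family of rules. Their proof lifts PDHG to Douglas-Rachford splitting (DRS) on a larger space \cite{ov} and then invokes the theorem of Lorenz and Tran-Dinh on non-stationary DRS \cite{ltd}. Other treatments of DRS with varying stepsizes are given in \cite{lmn,abdt}.

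Our aim is to prove the main theorem of \cite{wly} (Theorem~\ref{thm:main}) from first principles. We shift the dual variable by a multiple of the constraint residual, expand two squares, and add them. For constant stepsizes the shift is known. It gives predictor and corrector multipliers like those of Chen and Teboulle \cite{ct}, and it turns PDHG into the TriPD method of Latafat, Freris and Patrinos, who proved Fej\'er monotonicity in a diagonal metric \cite{lfp}; see also \cite{fercoq,pt}. What we add is the observation that the stepsize conditions of \cite{wly} make the shift exact for varying stepsizes, and the short proof that results. This proof also handles a second order of stepsize update, including the critical stepsize product (Theorem~\ref{thm:late}), the concrete adjustment rules (Theorem~\ref{thm:rules}), and composite convex problems (Theorem~\ref{thm:general}). Section~\ref{sec:compare} compares it with the earlier arguments.

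\section{Algorithms and Convergence}
\subsection{Notation}
Matrices carry the Frobenius inner product and norm. For symmetric $A_1,\dots,A_m$, write $\A(X)=(\ip{A_i}{X})_{i=1}^m$, $\A^T(y)=\sum_i y_iA_i$ and $L=\lambda_{\max}(\A^T\A)$, so that $\norm{\A(X)}^2\le L\norm{X}^2$. The problem is
\begin{equation*}
\min_X\ \ip{C}{X}\quad\text{s.t.}\quad \A(X)=b,\quad X\in\PSD .
\end{equation*}
We call $(X^*,y^*)$ a \emph{KKT pair} if
\begin{equation}\label{eq:kkt}
X^*\in\PSD,\qquad \A(X^*)=b,\qquad
\ip{C+\A^T(y^*)}{X-X^*}\ge0\quad\text{for all }X\in\PSD .
\end{equation}
Let $\mathbb{I}$ denote an indicator function. The subdifferential of $X\mapsto\mathbb{I}_{=b}(\A(X))$ is the range of $\A^T$ when $\A(X)=b$, and is empty otherwise. Hence $X^*$ belongs to a KKT pair if and only if
\begin{equation}\label{eq:incl}
0\in C+\partial_X\mathbb{I}_{\PSD}(X^*)+\partial_X\mathbb{I}_{=b}(\A(X^*)).
\end{equation}
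We assume throughout that a KKT pair exists. This assumption is tacit in \cite{wly} and cannot be removed, because \eqref{eq:incl} is part of the conclusion there.

\subsection{Adaptive PDHG for SDP}
Algorithm~\ref{alg:pdhg} is the generic method of \cite{wly}. Its stepsizes are positive, and the primal ones are required to satisfy, for some $0<\alpha_{\min}\le\alpha_{\max}<\infty$,
\begin{equation}\label{eq:bv}
\alpha_k\in(\alpha_{\min},\alpha_{\max}),\qquad
\sum_{k=1}^\infty|\alpha_{k+1}-\alpha_k|<\infty .
\end{equation}
They may depend on the iterates in any way.

The idea of the proof can be read off the dual update. The conditions of Theorem~\ref{thm:main} give $\theta_k\beta_k=\beta_{k-1}$. In terms of $r^k=\A(X^k)-b$ and $w^k=y^k-\beta_{k-1}r^k$, the update then becomes the plain multiplier step $w^{k+1}=w^k+\beta_{k-1}r^{k+1}$, with no extrapolation and no error term. We therefore measure the distance to a solution from $(X^k,w^k)$ instead of $(X^k,y^k)$. Complete proofs are in the Appendix.

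\begin{algorithm}[H]
\begin{algorithmic}
\STATE \textbf{Input:} $X^0,y^0$
\FOR{$k=0,1,2,\dots$}
\STATE $X^{k+1}\leftarrow\Proj_{\PSD}\big(X^k-\alpha_k(\A^T(y^k)+C)\big)$
\STATE $y^{k+1}\leftarrow y^k+\beta_k\A\big(X^{k+1}+\theta_k(X^{k+1}-X^k)\big)-\beta_kb$
\ENDFOR
\end{algorithmic}
\caption{Adaptive PDHG for SDP \cite[Algorithm 1]{wly}}
\label{alg:pdhg}
\end{algorithm}

The following is Theorem 2.1 of \cite{wly}. Weak and norm convergence coincide here, as the dimension is finite.

\begin{restatable}{theorem}{ThMain}\label{thm:main}
Suppose that \eqref{eq:bv} holds, that $\theta_k=\alpha_k/\alpha_{k-1}$ for $k\ge1$, and that $\alpha_k\beta_k=R$ for a constant $R>0$ with $RL<1$. Then, from any starting point, the iterates $(X^k,y^k)$ of Algorithm~\ref{alg:pdhg} converge to a KKT pair $(X^*,y^*)$. In particular, $X^*$ satisfies \eqref{eq:incl}.
\end{restatable}

The iteration derived in the appendix of \cite{wly}, like the tuning-free method of that paper, changes the stepsizes \emph{between} the primal and the dual update. After lowering the indices of $y$, $\beta$ and $\theta$ by one, it is Algorithm~\ref{alg:pdhg} with the parameters below. For this order our proof also admits $RL=1$.

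\begin{restatable}{theorem}{ThLate}\label{thm:late}
Suppose that \eqref{eq:bv} holds, that $\theta_k=\alpha_{k+1}/\alpha_k$, and that $\alpha_{k+1}\beta_k=R$ for a constant $R>0$ with $RL\le1$. Then the iterates of Algorithm~\ref{alg:pdhg} converge to a KKT pair.
\end{restatable}

Three concrete rules are analyzed in \cite{wly}. \emph{Residual balancing} and \emph{gradient alignment} fix $\epsilon_0,\eta\in(0,1)$ and use a test on the iterates to select
\begin{equation}\label{eq:balance}
\alpha_{k+1}/\alpha_k\in\big\{1-\epsilon_0\eta^k,\ 1,\ (1-\epsilon_0\eta^k)^{-1}\big\}.
\end{equation}
The \emph{tuning-free} rule, which goes back to \cite{ltd}, takes $\omega_k=2^{-k/100}$ and
\begin{equation}\label{eq:free}
\frac{\alpha_{k+1}}{\alpha_k}=1-\omega_{k+1}+\omega_{k+1}\kappa_k,\qquad
\kappa_k=\Proj_{[10^{-5},10^5]}\left(\frac{\norm{X^{k+1}}}{\norm{X^{k+1}-X^k+\alpha_k\A^T(y^k)}}\right).
\end{equation}
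If the denominator vanishes, $\kappa_k$ may be any point of the interval.

\begin{restatable}{theorem}{ThRules}\label{thm:rules}
Let $\alpha_0>0$. Algorithm~\ref{alg:pdhg} converges to a KKT pair under \eqref{eq:balance} with $\theta_k,\beta_k$ as in Theorem~\ref{thm:main}, and under \eqref{eq:free} with $\theta_k,\beta_k$ as in Theorem~\ref{thm:late}.
\end{restatable}

Note that Algorithm~5 of \cite{wly}, as printed, extrapolates with the clipped quotient $\kappa_k$, whereas the reduction to DRS given there requires the ratio of consecutive stepsizes. Theorem~\ref{thm:rules} uses that ratio, and we make no claim about extrapolation with $\kappa_k$.

Finally, an extension to $f(x)+g(Ax)$ is mentioned without proof in \cite{wly}. It takes only a few more lines, so the brevity of our argument is not due to the special form of SDP.

\begin{restatable}{theorem}{ThGeneral}\label{thm:general}
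Let $f,g$ be closed proper convex functions on Euclidean spaces, and let $\A$ be a linear map between these spaces, with $L=\lambda_{\max}(\A^T\A)$. Suppose that some pair satisfies $-\A^T(y^*)\in\partial f(X^*)$ and $\A(X^*)\in\partial g^*(y^*)$. If the stepsizes are as in Theorem~\ref{thm:main} or \ref{thm:late}, with $RL<1$, then the iteration
\begin{align*}
X^{k+1}&=\Prox_{\alpha_kf}\big(X^k-\alpha_k\A^T(y^k)\big),\\
y^{k+1}&=\Prox_{\beta_kg^*}\big(y^k+\beta_k\A(X^{k+1}+\theta_k(X^{k+1}-X^k))\big)
\end{align*}
converges to such a pair.
\end{restatable}

\section{Comparison of Proofs}\label{sec:compare}
We compare the proof in Appendix~\ref{app:main} with the two routes suggested by earlier work.
\begin{enumerate}
\item \textbf{Reduction to DRS.} The proof in \cite{wly} constructs an operator $\mathcal{T}$ with $\mathcal{T}\mathcal{T}^T=R^{-1}I-\A\A^T$, doubles the primal space, and computes two resolvents there to recognize PDHG. The convergence analysis begins only after that, in \cite{ltd}. It consists of an energy inequality, a boundedness lemma, a closedness result for maximally monotone operators, and a quasi-Fej\'er argument. Using another theorem on DRS, such as that of \cite{abdt}, replaces this second half and keeps the first.

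\item \textbf{A preconditioned metric.} The analyses in \cite{goldstein,cdest} take $\theta_k=1$ and work with the quadratic forms
\[
\alpha_k^{-1}\norm{X}^2-2\ip{\A(X)}{y}+\beta_k^{-1}\norm{y}^2 .
\]
To obtain convergence of the iterates, one shows that these forms are uniformly positive definite, compares consecutive ones, and applies results on almost monotone sequences in a variable metric. To reach Theorem~\ref{thm:main} this way, one must also absorb a term $2(\theta_k-1)\ip{\A(X^{k+1}-X^k)}{y^{k+1}-y^*}$, which has no sign.
\end{enumerate}

Our proof stays in the original space. Its energy is a sum of two squares with scalar weights, so there is no definiteness to establish and no operators to compare. The shift leaves no error term to absorb. The only facts taken from outside are the variational inequality of a projection, the convergence of $\prod(1+a_k)$ for summable $a_k\ge0$, and the Bolzano--Weierstrass theorem.

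The individual tools are not new. For constant stepsizes, inequality \eqref{eq:step} below is a case of \cite[Theorem II.5]{lfp}, and we derive it afresh. Fercoq \cite{fercoq} runs a form of TriPD with adaptive stepsizes and records its equivalence with PDHG for a constant primal stepsize. Rescaling by a convergent product is the device behind the Robbins--Siegmund lemma \cite{rs}, and a similar product appears in \cite{ltd}. Our last step is the usual ending of a Fej\'er argument.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\ThMain*
\begin{proof}
By \eqref{eq:bv}, $\alpha_k$ has a positive limit, and hence so do $\beta_k$ and $c_k\coloneqq\alpha_k/\beta_{k-1}$. Since $c_{k+1}-c_k=\alpha_k(\alpha_{k+1}-\alpha_{k-1})/R$ and $\alpha_k\beta_{k-1}\to R$, there is $k_0\ge1$ such that
\begin{equation}\label{eq:used}
\sum_{j\ge1}|c_{j+1}-c_j|<\infty,\qquad\text{and}\qquad
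\theta_k\beta_k=\beta_{k-1},\quad \alpha_k\beta_{k-1}L\le1\quad\text{for }k\ge k_0 .
\end{equation}
From now on $k\ge k_0$, and $(X^*,y^*)$ is an arbitrary KKT pair.

\medskip\noindent\emph{Step 1: shift the dual variable.}
Put $D^k=X^{k+1}-X^k$ and $r^k=\A(X^k)-b$. The dual update reads $y^{k+1}-\beta_kr^{k+1}=y^k+\beta_{k-1}\A(D^k)$. In other words,
\begin{equation}\label{eq:shift}
w^k\coloneqq y^k-\beta_{k-1}r^k\qquad\text{satisfies}\qquad w^{k+1}=y^k+\beta_{k-1}\A(D^k).
\end{equation}

\medskip\noindent\emph{Step 2: expand two squares.}
As $X^{k+1}$ is a projection,
\begin{equation}\label{eq:vi}
\ip{D^k/\alpha_k+C+\A^T(y^k)}{X-X^{k+1}}\ge0\quad\text{for all }X\in\PSD .
\end{equation}
Let $t_k=\ip{y^k-y^*}{\A(X^{k+1}-X^*)}$. Adding \eqref{eq:vi} at $X=X^*$ to \eqref{eq:kkt} at $X=X^{k+1}$ gives $\ip{D^k}{X^{k+1}-X^*}\le-\alpha_kt_k$, that is,
\begin{equation}\label{eq:primal}
\norm{X^{k+1}-X^*}^2-\norm{X^k-X^*}^2\le-2\alpha_kt_k-\norm{D^k}^2 .
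\end{equation}
By \eqref{eq:shift} and $\A(D^k)+r^k=\A(X^{k+1}-X^*)$,
\begin{equation}\label{eq:dual}
\norm{w^{k+1}-y^*}^2-\norm{w^k-y^*}^2
=2\beta_{k-1}t_k+\beta_{k-1}^2\big(\norm{\A(D^k)}^2-\norm{r^k}^2\big).
\end{equation}
Adding $c_k$ times \eqref{eq:dual} to \eqref{eq:primal} cancels $t_k$ and leaves
\begin{equation}\label{eq:step}
\norm{X^{k+1}-X^*}^2+c_k\norm{w^{k+1}-y^*}^2+\delta_k\le\norm{X^k-X^*}^2+c_k\norm{w^k-y^*}^2,
\end{equation}
where, by the last condition in \eqref{eq:used},
\[
\delta_k\coloneqq\norm{D^k}^2-\alpha_k\beta_{k-1}\norm{\A(D^k)}^2+\alpha_k\beta_{k-1}\norm{r^k}^2
\ \ge\ \alpha_k\beta_{k-1}\norm{r^k}^2 .
\]

\medskip\noindent\emph{Step 3: make the weights monotone.}
The product $p_k=\prod_{j\ge k}\max\{1,c_{j+1}/c_j\}$ is finite, because $\sum_j|c_{j+1}-c_j|/c_j<\infty$. By construction $p_k\ge1$, and both $p_k$ and $p_kc_k$ are nonincreasing. Multiplying \eqref{eq:step} by $p_k$ therefore shows that
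\begin{equation}\label{eq:energy}
E_k\coloneqq p_k\norm{X^k-X^*}^2+p_kc_k\norm{w^k-y^*}^2
\qquad\text{satisfies}\qquad E_{k+1}+\delta_k\le E_k .
\end{equation}

\medskip\noindent\emph{Step 4: pass to the limit.}
Both weights in $E_k$ lie between positive constants. So \eqref{eq:energy} shows that $(X^k,w^k)$ is bounded and that $\delta_k\to0$. It follows in turn that $r^k\to0$, that $\A(D^k)=r^{k+1}-r^k\to0$, and, from the definition of $\delta_k$, that $D^k\to0$. Also $y^k-w^k=\beta_{k-1}r^k\to0$.

Let $(\bar X,\bar y)$ be the limit of a subsequence of $(X^k,w^k)$. Then $\bar X\in\PSD$ and $\A(\bar X)=b$. Along this subsequence $(X^{k+1},y^k)\to(\bar X,\bar y)$ too, so the limit of \eqref{eq:vi} shows that $(\bar X,\bar y)$ is a KKT pair. We may thus take $(X^*,y^*)=(\bar X,\bar y)$ in \eqref{eq:energy}. Now $E_k$ is nonincreasing and tends to $0$ along a subsequence, so $E_k\to0$. Hence $X^k\to\bar X$, $w^k\to\bar y$, and $y^k\to\bar y$.
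\end{proof}

\subsection{Proof of Theorem~\ref{thm:late}}
\ThLate*
\begin{proof}
Steps 1--4 use only \eqref{eq:used} and the fact that $\alpha_k$ and $\beta_k$ have positive limits. These hold here with $k_0=1$, by \eqref{eq:bv} and the identities $c_k=\alpha_k^2/R$, $\theta_k\beta_k=R/\alpha_k=\beta_{k-1}$ and $\alpha_k\beta_{k-1}=R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rules}}
\ThRules*
\begin{proof}
The ratios $\nu_k=\alpha_{k+1}/\alpha_k$ are positive. We have $|\nu_k-1|\le\epsilon_0\eta^k/(1-\epsilon_0)$ under \eqref{eq:balance}, and $|\nu_k-1|\le10^5\omega_{k+1}$ under \eqref{eq:free}. In both cases $\sum_k|\nu_k-1|<\infty$, so $\sum_k\log\nu_k$ converges and $\alpha_k$ has a finite positive limit. Then $|\alpha_{k+1}-\alpha_k|=\alpha_k|\nu_k-1|$ is summable. Thus \eqref{eq:bv} holds, and Theorem~\ref{thm:main} or \ref{thm:late} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
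\ThGeneral*
\begin{proof}
The dual update is that of Algorithm~\ref{alg:pdhg} with $b$ replaced by some $b^{k+1}\in\partial g^*(y^{k+1})$. So \eqref{eq:shift} holds with $r^k=\A(X^k)-b^k$. In place of \eqref{eq:vi} we have
\begin{equation}\label{eq:sub}
-D^k/\alpha_k-\A^T(y^k)\in\partial f(X^{k+1}),\qquad \A(X^k)-r^k\in\partial g^*(y^k).
\end{equation}
Monotonicity of $\partial f$ gives \eqref{eq:primal}. Monotonicity of $\partial g^*$ gives
\[
\ip{y^k-y^*}{\A(D^k)+r^k}=t_k-\ip{y^k-y^*}{b^k-\A(X^*)}\le t_k,
\]
so \eqref{eq:dual} holds with $\le$. Inequalities \eqref{eq:step} and \eqref{eq:energy} follow as before. Since
\[
\delta_k\ge(1-\alpha_k\beta_{k-1}L)\norm{D^k}^2+\alpha_k\beta_{k-1}\norm{r^k}^2
\]
and $\alpha_k\beta_{k-1}\to R$ with $RL<1$, both $D^k$ and $r^k$ tend to $0$. The graphs of $\partial f$ and $\partial g^*$ are closed, so by \eqref{eq:sub} any cluster point of the bounded sequence $(X^k,w^k)$ satisfies the two optimality conditions. Taking it as $(X^*,y^*)$ in \eqref{eq:energy} finishes the proof as in Step 4.
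\end{proof}

\end{document}
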